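\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\nb}{\nabla}

\title{How Performative Gradient Descent Dithers Itself}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performative gradient descent (PerfGD) learns how data reacts to a model from finite differences between its own recent iterates. With $p\ge2$ parameters this looks self-defeating, since successive gradient steps are almost parallel. Later analyses therefore add perturbations. We determine what happens without them. If the response has positive curvature and the first $p$ steps lie in an explicit open set, the error of the finite differences organizes itself into a periodic probing signal of relative size $\Theta(\sqrt\eta)$, where $\eta$ is the step size. Its directions form a Napier cycle, the configuration behind Coxeter's frieze patterns, and its amplitudes run a Sinkhorn scaling. When the estimated quantity is a strongly convex performative loss, a conservation law protects this signal for order $\eta^{-2}$ steps. In every dimension, $T$ deployments with adversarial errors of size $\delta$ then give squared gradient norm $\O(e^{-c\sqrt T}+T\delta)$.
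\end{abstract}

\section{Introduction}
A deployed model often changes the population on which it is evaluated \cite{Perdomo}. To minimize the resulting loss, one needs the derivative of the data distribution with respect to the model, and this derivative is not observed.

PerfGD, introduced by Izzo, Ying and Zou \cite{IYZ}, estimates it at no cost in deployments. It records a parameter $f(\theta_t)$ of each distribution it meets, fits a linear map to the last $H$ differences, and uses the fit in a gradient step. The analysis in \cite{IYZ} treats one model parameter. There, with exact feedback, the gradient error is $\O(\eta)$.

With $p\ge2$ parameters the method faces a conflict. The fit needs recent steps that span $\R^p$. But an accurate fit produces steps along the gradient, and these are nearly collinear. We ask how the conflict is resolved: \emph{what shape does the window of recent iterates take when PerfGD is left to itself?}

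\subsection{Our contributions}
We answer this for $H=p$, the shortest horizon that determines a Jacobian, after a one-time initialization. The rescaled gradient errors obey a universal recursion, which we solve in every dimension (Theorem \ref{thm:limit}). Its solutions converge to a signal that changes sign every $p+1$ steps and spans all directions orthogonal to the gradient. In control terminology, PerfGD supplies its own \emph{dither}.

For a general smooth loss and a positively curved response, the dither persists for order $\eta^{-1}$ steps (Theorem \ref{thm:general}). When the estimated parameter is the performative loss itself, we find a conserved quantity that extends this to order $\eta^{-2}$ steps, even with adversarial estimation errors (Theorem \ref{thm:main}). This is long enough to converge to the performative optimum at a stretched exponential rate (Corollary \ref{cor:rate}).

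\subsection{Related work}
For $p=1$ and a convex performative loss, \cite{IYZ} bounds the smallest squared gradient by $\O(T^{-1/2}+\delta^{2/5})$. The sequel \cite{IZY} obtains $\widetilde\O(T^{-1/5}+\delta^{1/5})$ in any dimension, in a more general stateful model. It uses a long horizon and a Gaussian perturbation at every step, and remarks that the perturbation can often be dropped in practice. Recent methods deploy additional perturbed models in every iteration \cite{HHST,DXD}. The authors of \cite{DXD} note that reusing past deployments would require conditions on their geometry, and leave this open. These works do not assume strong convexity, so their rates are not directly comparable with ours. Our advance is to derive the geometry from the dynamics, with no perturbation after the start, no randomness and no regularization.

The same difficulty is classical for sequential secant methods \cite{OR} and in derivative-free optimization. Fasano, Morales and Nocedal \cite{FMN} observed good performance with no control of the interpolation geometry. Scheinberg and Toint \cite{ST} showed that trust-region methods cannot in general dispense with such control, and identified a self-correction mechanism that reduces the need for it. Their method chooses which point to discard, whereas PerfGD always discards the oldest.

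Napier cycles and their periodicity go back to Gauss and Schl\"afli; see \cite{Coxeter,ImHof}. Their description by three-term recurrences is standard in the theory of friezes \cite{Coxeter,MOST}. The closest dynamical result we know is that of Kanda and Koizumi \cite{KK}, who found Lyness cycles in iterated circumcenter sequences. We also use the variational view of matrix scaling \cite{Sinkhorn,MO}, the usual analysis of coordinate descent \cite{LT}, and the idea of averaging. To our knowledge, the appearance of these structures in a secant gradient method is new, as is the conservation law. We prove all the facts about them that we need.

Section \ref{sec:setup} fixes notation and explains why the one-dimensional analysis does not extend. Section \ref{sec:dither} describes the dither, Section \ref{sec:theory} gives the convergence results, and Section \ref{sec:examples} works through examples. Section \ref{sec:conclusion} lists open questions. The main proofs are in the appendix.

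\section{Setup and notation}\label{sec:setup}
\begin{itemize}
\item Models are $\theta\in\R^p$ with $p\ge2$, and $N=p+1$.
\item Deploying $\theta$ induces a distribution with unknown parameter $f(\theta)\in\R^d$. At time $t$ we see $\hat f_t$, with $|\hat f_t-f(\theta_t)|\le\delta$.
\item $\Lambda(\theta,\phi)$ is the known expected loss of $\theta$ under the distribution with parameter $\phi$. The performative loss is $\L(\theta)=\Lambda(\theta,f(\theta))$. As in the analysis of \cite{IYZ}, $\Lambda$ is evaluated exactly.
\item $\L_t=\L(\theta_t)$, $\nb\L_t=\nb\L(\theta_t)$ and $G_t=|\nb\L_t|$.
\item $g_t=(\theta_t-\theta_{t+1})/\eta$ is the gradient used at time $t$. Its error is $e_t=g_t-\nb\L_t$, and $u_t=g_t-g_{t-1}$.
\item With $\mathbf n=\nb\L/|\nb\L|$, the \emph{response curvature} is
\[\kappa(\theta)=\partial_2\Lambda(\theta,f(\theta))\cdot D^2f(\theta)[\mathbf n,\mathbf n].\]
We put $\mu_t=\eta\,\kappa(\theta_t)G_t^2$.
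\end{itemize}

\subsection{The algorithm}
For $t\ge p$, let $\Delta\theta$ and $\Delta f$ have columns $\theta_j-\theta_t$ and $\hat f_j-\hat f_t$, for $t-p\le j<t$. PerfGD with $H=p$ sets
\[J_t=\Delta f\,(\Delta\theta)^\dagger,\qquad g_t=\partial_1\Lambda(\theta_t,\hat f_t)+J_t^\top\partial_2\Lambda(\theta_t,\hat f_t),\qquad \theta_{t+1}=\theta_t-\eta g_t.\]
We keep this update and change only the warm start. In \cite{IYZ} the first steps follow $\partial_1\Lambda$, which may vanish. We take
\[g_j=\nb\L_0+\sqrt\eta\,G_0\,w_j,\qquad 0\le j<p.\]
We call $(w_0,\dots,w_{p-1})$ a \emph{seed} if it is within distance $r_0$ of a list of $p$ unit vectors forming a regular simplex centered at $0$ in the hyperplane $E=(\nb\L_0)^\perp$. The radius $r_0$ comes from Theorem \ref{thm:limit} and does not depend on $\eta$. A seed can be built from one forward-difference estimate of $\nb\L_0$, which costs $p$ deployments.

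\subsection{Why doesn't the one-dimensional analysis extend?}
\begin{lemma}\label{lem:expansion}
Let $f$ and $\Lambda$ be smooth and $\delta=0$. Suppose $\theta_t$ lies in a fixed compact set on which $\nb\L\neq0$, and $\Delta\theta$ is invertible at time $t$. If $t-p\le j<t$ and $e_j,\dots,e_{t-1}=\O(\sqrt\eta)$, then
\[e_t\cdot g_j=\mu_t\,(t-j-\tfrac12)+\O(\eta^{3/2}).\]
\end{lemma}
\begin{proof}
Invertibility gives $J_tg_j=(f(\theta_j)-f(\theta_{j+1}))/\eta$. Since $e_t=(J_t-Df(\theta_t))^\top\partial_2\Lambda$,
\begin{equation}\label{eq:integral}
e_t\cdot g_j=\partial_2\Lambda\cdot\int_0^1\big[Df(\theta_j-s\eta g_j)-Df(\theta_t)\big]g_j\,ds.
\end{equation}
Now expand $Df$, using $\theta_j-s\eta g_j-\theta_t=\eta((1-s)g_j+g_{j+1}+\dots+g_{t-1})$.
\end{proof}

Subtracting the cases $j=t-1$ and $j=t-2$ gives
\[e_t\cdot(e_{t-1}-e_{t-2})=-\mu_t+\O(\eta^{3/2}+\eta|e_t|).\]
So if $\kappa\ne0$ and the window has full rank, three consecutive errors cannot all be $o(\sqrt\eta)$, however the method was started. The $\O(\eta)$ bound is special to $p=1$.

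\section{General form of the dither}\label{sec:dither}
Put $e_t\approx\sqrt\eta\,G_0w_t$ and $\kappa=\kappa(\theta_0)$. As $\eta\to0$, Lemma \ref{lem:expansion} becomes
\begin{equation}\label{eq:limit}
w_t\in E,\qquad w_t\cdot v_j=-\kappa\quad(t-p<j<t),\qquad\text{where }v_j=w_j-w_{j-1}.
\end{equation}
These are $p-1$ linear equations for $w_t$. The loss and the response enter only through $\kappa$.

\begin{theorem}\label{thm:limit}
Let $\kappa>0$. There is $r_0>0$, uniform for $\kappa$ in compact subsets of $(0,\infty)$, such that for every seed the system \eqref{eq:limit} is nonsingular at all $t\ge p$. Moreover:
\begin{enumerate}
\item[(a)] For $t\ge2p$, we have $v_t\cdot v_{t+1}<0$ and $v_t\cdot v_{t+k}=0$ for $2\le k\le p-1$. The vector $v_{t+N}$ is a negative multiple of $v_t$.
\item[(b)] The sequence $w_t$ converges geometrically to a nonsingular solution $w^\infty_t$ of \eqref{eq:limit} with $w^\infty_{t+N}=-w^\infty_t$.
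\end{enumerate}
\end{theorem}

By (a), the directions freeze after finitely many steps. They form a cycle of $p+1$ lines in $\R^{p-1}$ in which non-adjacent lines are orthogonal, that is, a Napier cycle. The proof attaches a symmetric $N\times N$ matrix to the cycle. Each step rescales one row and the matching column so that the row sums to $1$. Part (b) is the convergence of this scaling.

The algorithm follows this picture over a distance that does not shrink with $\eta$.

\begin{theorem}\label{thm:general}
Let $f$ and $\Lambda$ be smooth, $\delta=0$, $G_0>0$ and $\kappa(\theta_0)>0$, and fix a seed. For each fixed $t$, $e_t/(\sqrt\eta G_0)\to w_t$ as $\eta\to0$. There are $S,C>0$ and $\lambda\in(0,1)$ such that, for small $\eta$ and all $p\le t\le S/\eta$, the matrix $\Delta\theta$ is invertible and
\[C^{-1}\sqrt\eta\le|e_t|\le C\sqrt\eta,\qquad |e_t+e_{t+N}|\le C\sqrt\eta\,(\lambda^t+\sqrt\eta).\]
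If $p=2$, then $S$ can be any time up to which the gradient flow from $\theta_0$ exists and has $\kappa>0$.
\end{theorem}

For $p\ge3$, Napier cycles come in continuous families. With a positive step size the cycle drifts within its family, and it could reach a degenerate member. To prove convergence we must control this drift.

\section{Theoretical results}\label{sec:theory}
We do so under the following assumptions.
\begin{enumerate}
\item The estimated parameter is the loss: $d=1$ and $\Lambda(\theta,\phi)=\phi$, so $\L=f$.
\item $\alpha\,\mathrm{Id}\preceq\nb^2\L\preceq\beta\,\mathrm{Id}$ with $\alpha>0$, and $\nb^2\L$ is $M$-Lipschitz.
\item The errors $\hat f_t-f(\theta_t)\in[-\delta,\delta]$ are arbitrary and may depend on the past.
\item The method starts from a seed, and $0<G_0\le\bar G$.
\end{enumerate}
Assumption 1 describes, for example, data $z\sim\mathcal N(f(\theta),\sigma^2)$ with loss $\ell(z;\theta)=z$. Any performative problem takes this form if $\hat f_t$ is the average loss observed during deployment $t$. Note that $\kappa\in[\alpha,\beta]$. Constants in this section depend only on $p,\alpha,\beta,M,\bar G$. Let $\L_*=\min\L$ and $\zeta_t=\delta/(\eta^2G_t^2)$.

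\begin{theorem}\label{thm:main}
There are $c,C>0$ and $\lambda\in(0,1)$ with the following property. Let $\eta\le c$ and $t\le c\eta^{-2}$, and suppose $\zeta_s\le c$ for all $s\le t$. Then
\begin{equation}\label{eq:descent}
\L_{t+1}-\L_*\le(1-\alpha\eta)(\L_t-\L_*).
\end{equation}
If $t\ge p$, then $\Delta\theta$ has one singular value of order $\eta G_t$ and $p-1$ of order $\eta^{3/2}G_t$, and
\[C^{-1}\sqrt\eta\,G_t\le|e_t|\le C\sqrt\eta\,G_t.\]
If $t\ge N$, then $|e_t+e_{t-N}|\le C\sqrt\eta\,G_t\,(\lambda^t+\sqrt\eta+\zeta_t)$.
\end{theorem}

The condition on $\zeta_s$ says only that the gradient has not yet reached the noise floor.

\begin{corollary}\label{cor:rate}
For $T\ge1/c$ and $\eta=\sqrt{c/T}$,
\[\min_{0\le t\le T}|\nb\L_t|^2=\O\big(e^{-\alpha\sqrt{cT}}+T\delta\big).\]
In particular, as $\delta\to0$, $\O(\log^2\frac1\delta)$ deployments give squared gradient norm $\O(\delta\log^2\frac1\delta)$.
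\end{corollary}
\begin{proof}
If some $\zeta_t>c$, then $G_t^2<T\delta/c^2$. Otherwise iterate \eqref{eq:descent} and use $2\alpha(\L_t-\L_*)\le G_t^2\le2\beta(\L_t-\L_*)$.
\end{proof}

The proof of Theorem \ref{thm:main} tracks the amount $\eta a_t$ by which the linear fit underestimates $\hat f_{t+1}$. The Napier cycle can drift at rate $\eta$ per step. Once its amplitudes have settled, however, the drift preserves the product of $N$ consecutive ratios $a_j/\mu_j$ to first order, and a bound on this product prevents degeneration. The next term, of order $\eta^{3/2}$, cancels because the dither changes sign.

\section{Examples}\label{sec:examples}
\paragraph{Two parameters.} Here \eqref{eq:limit} reads $w_t=\kappa/(w_{t-2}-w_{t-1})$. A solution cannot keep one sign forever: $|w_t|$ would decrease, the differences would tend to zero, and this would force $|w_t|\to\infty$. After one sign change the signs alternate, and Appendix \ref{app:limit} applies. In the limit $|w_t|$ has period $3$ and $|w_t|(|w_{t-1}|+|w_{t-2}|)=\kappa$. So every solution defined for all time tends to the zigzag $\pm(-1)^t\sqrt{\kappa/2}$.

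\paragraph{Three and four parameters.} For $p=3$, one solution is
\[w_t=(\sqrt2\,\kappa)^{1/2}\big(\cos\tfrac{3\pi t}4,\ \sin\tfrac{3\pi t}4\big).\]
The estimated gradient traces an eight-pointed star around the true one. For $p=4$, the five lines of Theorem \ref{thm:limit}(a) form Gauss's \emph{pentagramma mirificum}.

\paragraph{Pricing.} With prices $\theta$ and mean demands $f(\theta)$, we have $\Lambda(\theta,\phi)=-\theta\cdot\phi$ and $\kappa=-\sum_i\theta_i\,\mathbf n^\top\nb^2f_i\,\mathbf n$. Theorem \ref{thm:general} applies when prices are positive and demands are strongly concave. Linear demand has $\kappa=0$ and is not covered.

\section{Conclusion}\label{sec:conclusion}
Curvature biases the finite differences in PerfGD, and we showed that this bias keeps them well posed. Several questions remain. For $p\ge3$ we treat an open set of starts, and do not know whether almost every start locks into a Napier cycle. Our conservation argument uses Assumption 1, and we do not know whether the horizon $\eta^{-2}$ is sharp. The constants come from compactness, so their dependence on $p$ is not explicit. Longer horizons $H>p$ and negative curvature are also open.

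\appendix

\section{Polygons and the conserved quantity}\label{app:polygons}
Write $[\cdot,\cdot]$ for the determinant on $\R^2$. A \emph{polygon} is a tuple $Y=(Y_1,\dots,Y_N)$ of vectors in $\R^2$ with $y_{ij}:=[Y_i,Y_j]>0$ for $i<j$. Polygons are taken modulo $SL_2(\R)$, so $Y$ and $-Y$ are the same polygon. Complete $(y_{ij})$ to a symmetric matrix with zero diagonal. Call $Y$ \emph{balanced} if all its row sums are $1$. Extend the indices by $Y_{k+N}=-Y_k$, and define
\[\Psi(Y)=\sum_{1\le i<j\le N}y_{ij}-\frac12\sum_{k=1}^N\log[Y_k,Y_{k+1}].\]
This is invariant under the shift $Y_k\mapsto Y_{k+1}$. For $\nu\in\R^N$ let $e^\nu Y=(e^{\nu_k}Y_k)_k$. An \emph{exact sweep} rescales $Y_1,\dots,Y_N$ in turn, each so that its current row sum becomes $1$.

\begin{lemma}\label{lem:polygon}
\begin{enumerate}
\item[(a)] Every sublevel set of $\Psi$ is compact.
\item[(b)] Every polygon is uniquely $e^\nu Y^*$ with $Y^*$ balanced, and $\nu,Y^*$ are smooth functions of $Y$. The matrix $K=\mathrm{Id}+(y^*_{ij})$ is positive definite. Put
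\[I(Y)=\Psi(Y^*),\qquad R(Y)=\Psi(Y)-I(Y).\]
Then $R\asymp|\nu|^2$ on compact sets.
\item[(c)] No rescaling in an exact sweep increases $\Psi$. On each sublevel set of $\Psi$ there is $\lambda<1$ such that an exact sweep multiplies $R$ by at most $\lambda$.
\item[(d)] Choose $V_k$ with $[Y_k,V_k]=1$ for all $k$, and let $\Gamma(Y)=\frac d{ds}I(Y+sV)|_{s=0}$. Then $\Gamma$ is smooth, does not depend on the choice of $V$, and vanishes at balanced polygons.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $N\ge3$, $\Psi$ is a sum of positive terms: $y-\frac12\log y$ for each cyclically adjacent pair and $y$ for each other pair. A bound on $\Psi$ therefore bounds all $y_{ij}$ above and the adjacent ones below. For $2\le j-i\le N-2$, all brackets in the Pl\"ucker relation
\[[Y_i,Y_j][Y_{i+1},Y_{j+1}]=[Y_i,Y_{i+1}][Y_j,Y_{j+1}]+[Y_i,Y_{j+1}][Y_{i+1},Y_j]\]
are positive. This bounds the other $y_{ij}$ below. Finally, $Y$ has the representative $Y_k=(y_{kN}/y_{1N},\,y_{1k})$.

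(b) Up to a constant, $\Psi(e^\nu Y)=\sum_{i<j}y_{ij}e^{\nu_i+\nu_j}-\sum_k\nu_k$. Its Hessian is the form $x\mapsto\sum_{i<j}y_{ij}e^{\nu_i+\nu_j}(x_i+x_j)^2$, which is positive definite as $N\ge3$. The function is coercive by (a), and its critical points are the balanced rescalings. This gives existence and uniqueness, and the implicit function theorem gives smoothness. The Hessian at the minimum is $K$. The estimate on $R$ follows.

(c) Each rescaling minimizes $\psi(\nu)=\Psi(e^\nu Y^*)$ in one coordinate. On the sublevel set, $\psi$ is uniformly smooth and strongly convex. So a sweep from $\nu$ to $\nu'$ gives $|\nu'-\nu|^2\le C(R-R')$. Since $\partial_k\psi=0$ just after the $k$th rescaling, $|\nb\psi(\nu')|\le C|\nu'-\nu|$. Hence $R'\le C|\nb\psi(\nu')|^2\le C'(R-R')$.

(d) Two choices of $V_k$ differ by a multiple of $Y_k$, and $I$ is invariant under rescaling $Y_k$. So $\Gamma$ is well defined and smooth. Let $Y$ be balanced. Then $dI=d\Psi$ at $Y$, because $R\ge0$ vanishes there. Choose
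\[V_k=Y_{k+1}+\dots+Y_{k+N-1}.\]
This is allowed, since $[Y_k,V_k]$ is the $k$th row sum. The derivative of $\sum_{i<j}y_{ij}$ along $V$ is $\sum_k[V_k,V_k]=0$. Next, $V_{k+1}=V_k-Y_k-Y_{k+1}$. So the derivative of $y=[Y_k,Y_{k+1}]$ is
\[[V_k,Y_{k+1}]+[Y_k,V_{k+1}]=(y-1)+(1-y)=0.\qedhere\]
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}
The recursion sees only the projection of the seed to $E$, so assume the seed lies in $E$. Subtracting \eqref{eq:limit} at times $t$ and $t+1$ gives
\begin{equation}\label{eq:orth}
v_{t+1}\cdot v_j=0\quad(t-p+2\le j<t),\qquad v_{t+1}\cdot v_t=-\kappa-w_t\cdot v_t.
\end{equation}

\paragraph{Obtuseness propagates.} Call $t\ge p$ \emph{obtuse} if $v_{t-p+1},\dots,v_t$ have pairwise nonpositive inner products, with strict inequality for consecutive indices. These $p$ vectors lie in $E$, so they satisfy a nontrivial relation $\sum x_jv_j=0$. At an obtuse time $|\sum|x_j|v_j|^2\le|\sum x_jv_j|^2$, so $(|x_j|)$ is also a relation. If some $x_j=0$, pairing this relation with $v_j$ shows that the neighbors of $x_j$ vanish, and then $x=0$. So the relation is unique up to scale and can be taken positive. In particular any $p-1$ of the vectors form a basis, and $w_{t+1}$ is defined. Pairing the relation with $w_t$ and using \eqref{eq:orth},
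\begin{equation}\label{eq:alimit}
a_t:=-v_t\cdot v_{t+1}=\frac\kappa{x_t}\sum_{j=t-p+1}^tx_j>0.
\end{equation}
Thus $t+1$ is obtuse.

For the regular simplex, $v_1,\dots,v_{p-1}$ form a basis. Consecutive ones have negative inner product, and the others are orthogonal. Also $v_p\cdot v_j=-\kappa-w_{p-1}\cdot v_j\le-\kappa$ for $j<p$. So all $t\ge p$ are obtuse. For nearby seeds, continuity shows that the recursion is nonsingular up to time $2p$, with $v_j\cdot v_{j+1}<0$ for $p<j<2p$. By \eqref{eq:orth}, time $2p$ is then obtuse, and so are all later times. This defines $r_0$.

\paragraph{The polygon.} Define $X_j\in\R^2$ for $j\ge2p$ by
\begin{equation}\label{eq:X}
a_jX_{j+1}=|v_j|^2X_j-a_{j-1}X_{j-1},\qquad[X_j,X_{j+1}]=1/a_j.
\end{equation}
The second condition is imposed at $j=2p$ and is preserved by the first. The recurrence for tridiagonal determinants gives
\begin{equation}\label{eq:continuant}
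a_i\cdots a_{k-1}[X_i,X_k]=\det\operatorname{Gram}(v_{i+1},\dots,v_{k-1}),\qquad0<k-i\le N.
\end{equation}
The right side is positive for $k-i<N$ and zero for $k-i=N$. So for $t\ge3p$, the tuple $Y^t=\sqrt\kappa\,(X_{t-p},\dots,X_t)$ is a polygon, and $X_{t+1}=-\sigma_tX_{t-p}$ for some $\sigma_t$. We have $\sigma_t>0$ because $[X_{t-p+1},X_{t+1}]>0$.

The numbers $x_j=[X_j,X_{t+1}]$ solve the recurrence in \eqref{eq:X} and vanish at $j=t-p$ and $j=t+1$. They therefore lie in the kernel of the Gram matrix of $v_{t-p+1},\dots,v_t$, and give the relation above. Since $x_t=1/a_t$, equation \eqref{eq:alimit} becomes
\begin{equation}\label{eq:rowlimit}
\kappa\sum_{j=t-p+1}^t[X_j,X_{t+1}]=1.
\end{equation}
Pairing the relation with $v_{t+1}$ gives $x_{t-p+1}\,v_{t-p+1}\cdot v_{t+1}=1$, where $x_{t-p+1}=\sigma_t/a_{t-p}$. So $\sigma_tv_{t+1}+v_{t-p}$ is orthogonal to $v_{t-p+1}$. By \eqref{eq:orth} it is also orthogonal to $v_{t-p+2},\dots,v_{t-1}$. Hence $v_{t+1}=-v_{t-p}/\sigma_t$, which completes (a).

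\paragraph{Convergence.} By \eqref{eq:rowlimit}, $Y^{t+N}$ is obtained from $Y^t$ by an exact sweep. Write $Y^{3p}=e^\nu Y^*$. By Lemma \ref{lem:polygon}(c), the sweeps converge geometrically to $Y^*$. The $v_j$ are rescaled by the inverse factors, so
\begin{equation}\label{eq:vlimit}
(-1)^mv_{j+mN}=e^{\nu_k}v_j+\O(\lambda^{m/2}|\nu|),\qquad j=2p+k-1,\quad1\le k\le N.
\end{equation}
Any $p-1$ consecutive limit vectors still form a basis. Solving \eqref{eq:limit} for $w_t$ gives (b). \qed

\section{Proof of Theorem \ref{thm:general}}
Let $\varepsilon=\sqrt\eta$. Near $\theta_0$ choose a smooth field of orthogonal matrices with first column $\mathbf n$, and multiply it by $\sqrt\kappa\,|\nb\L|$ to get $U(\theta)$. Write $e_j=\varepsilon U(\theta_j)\omega_j$. The state at time $t$ consists of $W_t=(\omega_{t-p},\dots,\omega_{t-1})$ and $\theta=\theta_{t-p}$.

By \eqref{eq:integral} and Taylor's formula, $e_t\cdot g_j=\varepsilon^2\rho_j$ with $\rho_j$ a smooth function of $(\varepsilon W_t,\theta,\varepsilon^2)$. So $\omega_t$ solves
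\[U(\theta_t)\omega_t\cdot g_{t-1}=\varepsilon\rho_{t-1},\qquad U(\theta_t)\omega_t\cdot\frac{u_j}\varepsilon=\rho_j-\rho_{j-1}\quad(t-p<j<t).\]
For $\varepsilon\ne0$ this system is nonsingular exactly when $\Delta\theta$ is. Its coefficients are smooth at $\varepsilon=0$, where it reduces to \eqref{eq:limit} with $\kappa=1$. This proves the first claim. The system is also invariant under $(W_t,\omega_t,\varepsilon)\mapsto(-W_t,-\omega_t,-\varepsilon)$.

Let $\mathcal W$ be the open set of initial windows for which the limit recursion is nonsingular up to time $2p$ and that time is obtuse. Let $\Phi:\mathcal W\to\mathcal W$ perform $N$ limit steps and then change the sign. By \eqref{eq:vlimit}, $\Pi=\lim_m\Phi^m$ is a smooth map from $\mathcal W$ to the fixed points of $\Phi$, and $\Pi\circ\Phi=\Pi$. Let $W^*$ be the fixed point reached from our seed, and put $d(W)=|W-\Pi W|$. The vector $\nu$ in \eqref{eq:vlimit} is smooth in $W$ and vanishes at fixed points, so it is $\O(d(W))$ near $W^*$. Hence there is an odd $k$ with $d(\Phi^kW)\le d(W)/2$ on a ball around $W^*$.

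Choose a fixed time $t_1$ such that $W_{t_1}$ is well inside this ball for all small $\varepsilon$, and let $Z_m=(-1)^mW_{t_1+mkN}$. By the symmetry, the term of order $\varepsilon$ in the $kN$-step map is even in $W$. So, while $Z_m$ is in the ball and $\theta$ is near $\theta_0$,
\[Z_{m+1}=\Phi^kZ_m+(-1)^m\varepsilon F(Z_m,\theta)+\O(\varepsilon^2)\]
with $F$ smooth. It follows that $d(Z_m)\le2^{-m}d(Z_0)+\O(\varepsilon)$, and that
\[\Pi Z_{m+1}-\Pi Z_m=(-1)^m\varepsilon\widetilde F(Z_m,\theta)+\O(\varepsilon^2)\]
with $\widetilde F$ smooth. In particular $Z_{m+1}-Z_m=\O(2^{-m}+\varepsilon)$, while $\theta$ moves by $\O(\varepsilon^2)$. Summing the last display in consecutive pairs gives $\Pi Z_m-\Pi Z_0=\O(\varepsilon+m\varepsilon^2)$.

If $S$ is small, $Z_m$ and $\theta$ therefore stay in their neighborhoods until time $S/\eta+N$. During block $m$ and the next $N$ steps, $\omega_t$ is within $\O(2^{-m}+\varepsilon)$ of the antiperiodic orbit through $\pm\Pi Z_m$. The systems for $\omega_t$ remain uniformly nonsingular, and $|\omega_t|\asymp1$. This gives the stated bounds.

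For $p=2$ the fixed points are the two zigzags of Section \ref{sec:examples}, so $\Pi$ is locally constant. Also $U$ can be defined on the whole set where $\nb\L\ne0$ and $\kappa>0$. The argument then runs as long as $\theta_t$ stays in a fixed compact subset of that set. Since $e_t=\O(\varepsilon)$, Gr\"onwall's inequality keeps $\theta_t$ near the gradient flow up to time $S$. \qed

\section{Proof of Theorem \ref{thm:main}}
We consider only times allowed by the theorem. Implied constants never depend on $c$, which is chosen last.

We prove $e_t=\O(\sqrt\eta G_t)$ by induction. For small $\eta$ this bound gives $\L_{t+1}\le\L_t-\eta G_t^2/2$, and hence \eqref{eq:descent}. So throughout the induction
\begin{equation}\label{eq:zeta}
G_t=\O(1),\qquad\zeta_s=\O\big((1-\alpha\eta)^{t-s}\zeta_t\big)\quad(s\le t),\qquad\eta\sum_{s\le t}\zeta_s=\O(c).
\end{equation}
The numbers $G_t,\mu_t,\zeta_t$ change by factors $1+\O(\eta)$ per step. We drop their subscripts within a bounded range of times. Note that $\mu\asymp\eta G^2$.

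\paragraph{Step 1: exact identities.} Put $b_j=(\hat f_j-\hat f_{j+1})/\eta$ and $a_j=|g_j|^2-b_j$. If $\Delta\theta$ is invertible at time $t$, then
\[g_t\cdot g_j=b_j\qquad(t-p\le j<t).\]
The right side does not depend on $t$, even with noise. So if $\Delta\theta$ is invertible at times $t-1$ and $t$,
\begin{equation}\label{eq:exact}
u_t\cdot g_j=0\quad(t-p\le j\le t-2),\qquad u_t\cdot g_{t-1}=-a_{t-1}.
\end{equation}
In particular $u_t\cdot u_{t-1}=-a_{t-1}$, and $u_t\cdot u_j=0$ for $2\le t-j\le p-1$. While the $a_j$ are positive, we define $X_j$ by \eqref{eq:X} with $u$ in place of $v$. Then \eqref{eq:continuant} holds with the same replacement. Put $Y^t=\sqrt{\mu_t}\,(X_{t-p},\dots,X_t)$.

\paragraph{Step 2: Taylor expansion.} Fix $t$, and let $r_j=b_j-\nb\L_t\cdot g_j$ for $t-p\le j\le t$. Then
\[e_t\cdot g_j=r_j\quad(j<t),\qquad e_t\cdot g_t=r_t+a_t.\]
With $Q=\nb^2\L(\theta_t)$,
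\[r_j=\big(\tfrac12(\theta_j+\theta_{j+1})-\theta_t\big)^\top Qg_j+\O(\eta^2G^3+\delta/\eta).\]
This is $\O(\mu)$ as soon as the $g_i$ involved are $\O(G)$. If their errors are $\O(\sqrt\eta G)$, substituting $g_i=\nb\L_t+e_i+\O(\eta G)$ gives
\begin{equation}\label{eq:taylor}
r_{j-1}-r_j=\mu_t(1+\chi_j),\qquad\chi_j=h_t\cdot\sum_{i=0}^pc_{t-j,i}\,e_{t-i}+\O(\eta+\zeta)=\O(\sqrt\eta+\zeta).
\end{equation}
Here the $c_{l,i}$ are numerical constants, and $e_t$ appears only when $j=t$. The vector $h_t=\eta Q\nb\L_t/\mu_t$ satisfies $h_t=\O(1/G)$ and $h_{t+1}-h_t=\O(\eta/G)$.

\paragraph{Step 3: the start.} Let $t_0=3p$. For $p\le t\le t_0$, the equations $e_t\cdot g_{t-1}=\O(\mu)$ and $e_t\cdot u_j=-\mu_t(1+\chi_j)$ are, after rescaling, a perturbation of \eqref{eq:limit}. By induction and Theorem \ref{thm:limit}, $\Delta\theta$ is invertible and
\[e_t=\sqrt\eta\,G_0\big(w_t+\O(\sqrt\eta+\zeta)\big).\]
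This is uniform, since $\kappa$ and the seed range over a compact set. It gives the theorem for $t\le t_0$. It also shows that $Y^{t_0}$ is close to the polygon of Appendix \ref{app:limit}, so $\Psi(Y^{t_0})\le B$ for a constant $B$.

Call $t\ge t_0$ \emph{good} if $\Delta\theta$ is invertible at times $p,\dots,t-1$, the numbers $a_{2p},\dots,a_{t-1}$ are positive, and $Y^{t_0},\dots,Y^t$ are polygons with $\Psi\le B+2$. By Lemma \ref{lem:polygon}(a), these polygons lie in a fixed compact set. Time $t_0$ is good.

\paragraph{Step 4: the error at a good time.} Let $t$ be good, and assume inductively that $|e_j|\le G_j/2$ for $j<t$. Consider the matrix
\[A_t=\big(g_{t-p}/G,\ u_{t-p+1}/\sqrt\mu,\ \dots,\ u_{t-1}/\sqrt\mu\big).\]
By \eqref{eq:X} and \eqref{eq:continuant}, $a_j\asymp\mu$ for $t-p\le j<t$, and the Gram matrix of the last $p-1$ columns has bounded entries and determinant $\asymp1$. The first column has norm $\asymp1$. By \eqref{eq:exact}, its inner products with the others are $\O(\sqrt\eta)$. So $A_t$ and $A_t^{-1}$ are bounded.

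Now $\Delta\theta$ equals $\eta A_t\operatorname{diag}(G,\sqrt\mu,\dots,\sqrt\mu)$ times a fixed invertible matrix. This gives its singular values. Since $r_j=\O(\mu)$ for $j<t$, we get $A_t^\top e_t=\O(\sqrt\mu)$, so $|e_t|\le C\sqrt\eta G$. Only the weak bound $|e_j|\le G_j/2$ entered the constant $C$, so the induction closes. The lower bound on $|e_t|$ follows from $e_t\cdot u_{t-1}=-\mu_t(1+\chi_{t-1})$.

Finally, $e_t\cdot g_{t-1}=\O(\mu)$ implies $e_t\cdot\nb\L_t=\O(\mu)$. Hence, for $p<i,j\le t$ at bounded distance from $t$,
\begin{equation}\label{eq:long}
e_i\cdot g_j=\O(\mu),\qquad u_i\cdot g_j=\O(\mu),\qquad|g_j|^2=G_t^2(1+\O(\eta)).
\end{equation}

\paragraph{Step 5: the next polygon.} Since $A_t$ is invertible, there is a relation
\begin{equation}\label{eq:relation}
x_{t-p}\,g_{t-p}+\sum_{j=t-p+1}^tx_ju_j=0,\qquad x_t=1.
\end{equation}
Pairing it with $g_{t-p}$ gives $|g_{t-p}|^2x_{t-p}=a_{t-p}x_{t-p+1}$. Pairing it with $u_j$, for $t-p<j<t$, shows that $x$ obeys the recurrence in \eqref{eq:X}. These equations determine $x$ up to scale, and they are solved by $[X^\flat,X_j]$, where
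\[X^\flat=X_{t-p}-\frac{a_{t-p}}{|g_{t-p}|^2}X_{t-p+1}.\]
The coefficient of $X_{t-p+1}$ is $\O(\eta)$. Therefore
\[x_j=\frac{[X^\flat,X_j]}{[X^\flat,X_t]}=\frac{[X_{t-p},X_j]}{[X_{t-p},X_t]}+\O(\eta).\]
So $x_{t-p}=\O(\eta)$, and the other $x_j$ are positive and $\asymp1$. Pairing \eqref{eq:relation} with $e_t$ and using \eqref{eq:taylor},
\[a_t=\mu_t\sum_{j=t-p+1}^tx_j(1+\chi_j)+\O(\eta\mu)>0.\]
Thus $X_{t+1}$ is defined. Pairing \eqref{eq:relation} with $u_t$ gives $[X^\flat,X_{t+1}]=0$. Since $[X_t,X_{t+1}]=1/a_t$, we get $[X_j,X_{t+1}]=x_j/a_t$. In summary, for some $\sigma_t\asymp1$,
\begin{gather}
X_{t+1}=-\sigma_tX^\flat,\qquad\mu_t\sum_{j=t-p+1}^t[X_j,X_{t+1}]=1+\xi_t,\label{eq:step}\\
\xi_t=h_t\cdot\sum_{i=0}^pq_i(Y^t)\,e_{t-i}+\O(\eta+\zeta)=\O(\sqrt\eta+\zeta),\label{eq:xi}
\end{gather}
where the $q_i$ are fixed smooth functions of the polygon.

Up to a shift and an error $\O(\sqrt\eta+\zeta)$, \eqref{eq:step} is one rescaling of an exact sweep. So $Y^{t+1}$ is a polygon and
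\begin{equation}\label{eq:crude}
\Psi(Y^{t+1})\le\Psi(Y^t)+\O(\sqrt c).
\end{equation}

\paragraph{Step 6: the change of sign.} Suppose $t+1$ is also good. We claim that
\begin{equation}\label{eq:uflip}
\sigma_tu_{t+1}+u_{t-p}=\O(\eta G).
\end{equation}
We test this vector against the columns of $A_t$. Its inner product with $g_{t-p}$ is $\O(\mu)$ by \eqref{eq:long}. It is orthogonal to $u_{t-p+2},\dots,u_{t-1}$ by \eqref{eq:exact}. Pairing \eqref{eq:relation} with $u_{t+1}$ gives
\[x_{t-p+1}\,u_{t-p+1}\cdot u_{t+1}=a_t+\O(\eta\mu),\qquad\text{where }x_{t-p+1}=\sigma_ta_t/a_{t-p}.\]
So its inner product with $u_{t-p+1}$ is $\O(\eta\mu)$. This proves \eqref{eq:uflip}.

Now let $t\ge t_0+p$ be good. For $t-p<j<t$, both $e_t\cdot u_j$ and $e_{t-N}\cdot u_{j-N}$ equal $-\mu(1+\O(\sqrt\eta+\zeta))$. Testing $e_t+e_{t-N}$ against $A_t$, with \eqref{eq:long} and \eqref{eq:uflip}, gives
\begin{equation}\label{eq:eflip}
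|e_t+e_{t-N}|\le C\sqrt\eta\,G\Big(\max_{t-p\le s<t}|\sigma_s-1|+\sqrt\eta+\zeta\Big).
\end{equation}

\paragraph{Step 7: one sweep.} Let $t_m=t_0+mN$ and write $Y=Y^{t_m}=e^{\nu_m}Y_m^*$. Let $I_m,R_m,K_m$ be the associated quantities from Lemma \ref{lem:polygon}, and let $\boldsymbol\xi_m=(\xi_{t_m},\dots,\xi_{t_m+p})$. Suppose $t_{m+1}$ is good.

By \eqref{eq:long} and \eqref{eq:step}, the $k$th vertex of $-Y^{t_{m+1}}$ is a positive multiple of
\[Y_k-\eta\,\kappa(\theta_{t_m})\frac{Y_{k+1}}{[Y_k,Y_{k+1}]}+\O(\eta^2).\]
For $k=N$ the update uses the new first vertex. This affects only the $\O(\eta^2)$ term, since the fraction depends only on the direction of $Y_{k+1}$. Consequently
\begin{equation}\label{eq:drift}
Y^*_{m+1}=Y_m^*+\O(\eta),\qquad I_{m+1}-I_m=-\eta\,\kappa(\theta_{t_m})\,\Gamma(Y)+\O(\eta^2).
\end{equation}
Put $\nu=\nu_m$ and $\nu'_k=\nu_k+\log\sigma_{t_m+k-1}$. Then $\nu_{m+1}=\nu'+\O(\eta)$, and the row sums in \eqref{eq:step} read
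\begin{equation}\label{eq:sweep}
e^{\nu_k'}\Big(\sum_{j<k}y^*_{kj}e^{\nu_j'}+\sum_{j>k}y^*_{kj}e^{\nu_j}\Big)=1+(\boldsymbol\xi_m)_k+\O(\eta).
\end{equation}
We draw three conclusions. First, solving for $\nu'_1,\nu'_2,\dots$ in turn gives
\begin{equation}\label{eq:sigma}
\sigma_s=1+\O\big(\sqrt{R_m}+\sqrt\eta+\zeta\big)\qquad(t_m\le s<t_{m+1}).
\end{equation}
The same argument applies to a sweep that is only partly completed.

Second, $\nu_{m+1}$ is within $\O(\sqrt\eta+\zeta)$ of the result of an exact sweep. By Lemma \ref{lem:polygon}(b,c), with $\lambda'=(1+\lambda)/2$,
\begin{equation}\label{eq:R}
R_{m+1}\le\lambda R_m+\O\big((\sqrt\eta+\zeta)\sqrt{R_m}+\eta+\zeta^2\big)\le\lambda'R_m+\O(\eta+\zeta^2).
\end{equation}

Third, let $K_m^-$ be the lower triangular part of $K_m$, including the diagonal. Linearizing \eqref{eq:sweep} gives
\begin{equation}\label{eq:linear}
K_m\nu_m=\boldsymbol\xi_m+K_m^-(\nu_m-\nu_{m+1})+\O(R_m+\eta+\zeta).
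\end{equation}

\paragraph{Step 8: conservation.} By Lemma \ref{lem:polygon}(d), $\Gamma(e^\nu Y^*)$ is a linear function of $\nu$, with coefficients smooth in $Y^*$, plus $\O(|\nu|^2)$. Substituting \eqref{eq:linear} into \eqref{eq:drift},
\begin{equation}\label{eq:I}
I_{m+1}-I_m=\eta\big[P_m\cdot\boldsymbol\xi_m+P_m'\cdot(\nu_m-\nu_{m+1})+\O(R_m+\eta+\zeta_{t_m})\big].
\end{equation}
The vectors $P_m,P'_m$ are $\kappa(\theta_{t_m})$ times smooth functions of $Y_m^*$. They are bounded and change by $\O(\eta)$ per sweep.

Suppose $t_n$ is good, and sum \eqref{eq:I} over $m<n$. Recall that $n\eta^2\le c$ and $\eta\le c$.
\begin{itemize}
\item By \eqref{eq:zeta} and \eqref{eq:R}, $\eta\sum_m(R_m+\eta+\zeta_{t_m})=\O(c)$.
\item Summation by parts bounds the $P_m'$ terms by $\O(\eta+n\eta^2)=\O(c)$.
\item For the $P_m$ terms, compare \eqref{eq:xi} at times $s$ and $s+N$. By \eqref{eq:step},
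\[q_i(Y^{s+N})-q_i(Y^s)=\O\Big(\eta+\max_{s\le j<s+N}|\sigma_j-1|\Big).\]
Together with \eqref{eq:eflip}, \eqref{eq:sigma} and $2\sqrt{\eta R}\le\eta+R$, this gives
\[|\boldsymbol\xi_m+\boldsymbol\xi_{m+1}|=\O(R_{m-1}+R_m+R_{m+1}+\eta+\zeta_{t_m})\qquad(1\le m\le n-2).\]
Group the terms in consecutive pairs. At most two are left over, and each is $\O(\eta)$. The total is $\O(c)$ by the first item.
\end{itemize}
Hence $I_n\le I_0+\O(c)$. By \eqref{eq:R}, also $R_n\le R_0+\O(c)$. For small $c$ we conclude that $\Psi(Y^{t_n})\le B+1$. Then Steps 4 and 5, with \eqref{eq:crude}, show that the next $N$ times are good, as far as they are allowed by the theorem. By induction every allowed time $t\ge t_0$ is good.

Step 4 now gives the singular values, the bounds on $|e_t|$, and \eqref{eq:descent}. Finally, \eqref{eq:zeta} and \eqref{eq:R} give $R_m=\O(\lambda'^{\,m}+\eta+\zeta_{t_m}^2)$. With \eqref{eq:eflip} and \eqref{eq:sigma}, this is the bound on $|e_t+e_{t-N}|$, after renaming $\lambda$. For $t<t_0+p$ that bound follows by enlarging $C$. \qed

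\end{document}
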